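\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\p}{{\sf P}}
\newcommand{\q}{{\sf Q}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}
\newtheorem{Th}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}

\begin{document}
\begin{center}
{\LARGE\bf The exact cost of identifying relevant factors\\[0.3cm]
by sequential stratified sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

A binary response depends on $r$ of $n$ i.i.d. factors. Responses and single factor values have prices and can be bought sequentially. We find the least budget with which any sampling plan and any decision rule can identify the relevant factors with probability tending to one. For almost every penetrance function, and for every pure interaction, it equals $(\kappa+o(1))\log n$, where $\kappa$ is given by finitely many explicit linear programs. An optimal plan stratifies by the response and then by the factors already identified. For the XOR-model of a rare disease $\kappa$ has a closed form, and only cases need complete genotyping.

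\section{Introduction}

The multifactor dimensionality reduction (MDR) method of Ritchie et al. \cite{Ritchie} looks for a few factors which act on a binary response jointly, possibly with no individual effects. Bulinski and Kozhevin \cite{BK} extended its version MDR-EFE to samples stratified by the response. They proposed to compare sampling plans at equal total cost, and found by simulation that a balanced stratified sample beats an i.i.d. one in the XOR-model. We study the question behind this comparison: what is the smallest budget sufficient for identification, and how should it be spent?

For complete i.i.d. observations the critical sample size is known from information theory, see \cite{Mal}, \cite{AAS}, \cite{SC}. Geneticists save money by measuring all factors on part of the sample and only promising ones on the rest. Such designs have been optimized within prescribed families, see the review \cite{Thomas}; two-stage analyses of interactions are studied in \cite{MDC}, \cite{KL}. For coordinates having individual effects, sequential measurement is well understood \cite{HCN}, \cite{Castro}. The closest work on joint effects is \cite{CLS}, on sequential detection of correlated Gaussian coordinates. For unstructured sets its sufficient condition contains a factor $\log n$ which is absent from its necessary condition. We know of no earlier determination of the optimal cost for a general interaction model.

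Let us fix the setting. The factors $X_1,\ldots,X_n$ are independent and have a law $\mu$ on a finite set $\mathbb A$, with $\mu_*:=\min_a\mu(a)>0$. For unknown distinct indices $k=(k_1,\ldots,k_r)$ the response $Y\in\{-1,1\}$ satisfies
$$
\p(Y=1|X)=f(V),\qquad V:=(X_{k_1},\ldots,X_{k_r}).
$$
The law $\mu$ and the {\it penetrance} $f$ are fixed and known, $f$ depends on each of its arguments, and $n\to\infty$. The elements of $R=\{1,\ldots,r\}$ are called {\it roles}. We call $f$ {\it positive} if $0<f<1$, and {\it pure} if $V_A:=(V_i)_{i\in A}$ is independent of $Y$ for every $A\subsetneq R$. Throughout, $f$ is positive or pure.

A {\it plan} deals with independent copies $(X^s,Y^s)$ of $(X,Y)$, called individuals. At each step it uses its past observations and randomization to choose one of two actions. It may pay $w>0$ to enroll the next individual and learn its response, or pay $1/n$ to learn one factor of any enrolled individual. Thus complete genotyping of an individual costs $1$; division by $1+w$ gives the prices of \cite{BK}. A plan with budget $C$ never spends more than $C$ and finally names $r$ factors. Its {\it error} is the maximum over $k$ of the probability that the named set is not $\{k_1,\ldots,k_r\}$.

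We prove that the critical budget is $\kappa(w)\log n$, with $\kappa(w)$ defined in \eqref{kappa}. The lower bound holds for all positive or pure $f$. The upper bound needs a regularity condition which excludes certain accidental symmetries.

The lower bound is the main difficulty. A plan may measure different factors on different individuals, and may use all its data to decide which factors to neglect. We replace these data-dependent sets of factors by decision trees, each reading a single factor. The idea of such a replacement comes from the transference theorems for sparse random sets \cite{CG}, \cite{Schacht}. We then use a decision tree form of reverse hypercontractivity (cf. \cite{MOS}). The versions needed here are proved in full.

The paper is organized as follows. Section~2 contains three lemmas. Section~3 gives the main theorem, an example in which repeated stratification saves an arbitrarily large factor, and a criterion for the cost to vanish with $w$. Section~4 treats pure interactions and the XOR-model. Section~5 compares the optimum with the two plans of \cite{BK}.

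\section{Auxiliary results}

We write w.h.p. for ``with probability tending to one''. Let $J\subsetneq R$ be a set of roles, thought of as already identified. If $f$ is not positive, only $J=\varnothing$ is considered. The values $z$ of $Z_J:=(V_J,Y)$ are called {\it strata}. For $A\subset R\setminus J$ and a function $h\geqslant0$ of the stratum, set
$$
d_z(A):=\KL\bigl(law(V_A|Z_J=z)\,\|\,\mu^A\bigr),\qquad I_h(A):=\e\, h(Z_J)d_{Z_J}(A),
$$
where $\KL$ is the Kullback--Leibler divergence. For a constant $m$, $I_m(A)$ is $m$ times the mutual information $I(V_A;Y|V_J)$. Submodularity of entropy and monotonicity of divergence give, for $T\subset A$ and any $K$,
\begin{equation}\label{super}
d_z(A)-d_z(T)\geqslant d_z(A\cap K)-d_z(T\cap K)\geqslant0.
\end{equation}

A pair $(m,h)$ with $0\leqslant h\leqslant m$ describes $m\log n$ enrolled individuals, a fraction $h(z)/m$ of stratum $z$ being completely genotyped. Put
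$$
I^K(A):=I_h(A)+I_{m-h}(A\cap K).
$$
Start with $K=\varnothing$. Add a role $i\notin J\cup K$ to $K$ whenever some $A\subset R\setminus J$ containing $i$ satisfies
\begin{equation}\label{screen}
I^K(A)-I^K(T)>|A\setminus T|-1\quad\text{for all }T\subset A\setminus\{i\}.
\end{equation}
By \eqref{super} the left-hand side is nondecreasing in each of $K$, $m$, $h$. Hence the final set $K(m,h)$ does not depend on the order of additions, and it grows with $m$ and $h$. It will consist of the roles for which a short list of candidates can be made. We say that $(m,h)$ {\it leads from $J$ to $J\cup A$} if $\varnothing\ne A\subset K(m,h)$ and
\begin{equation}\label{ident}
I_m(A)-I_m(T)>|A\setminus T|\quad\text{for all }T\subsetneq A.
\end{equation}

A {\it barrier} on $H\subset R\setminus J$ consists of a linear order on $H$, a set $K\subset H$, a number $m$ and functions $0<h_i\leqslant m$ of the stratum, $i\in H$. We require $h_i=m$ for $i\in K$ and
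\begin{equation}\label{barrier}
\bar I(A):=\sum_{i\in H}\bigl(I_{h_i}(A_{\leqslant i})-I_{h_i}(A_{<i})\bigr)\leqslant|A|-\ind\{A\not\subset K\},\qquad A\subset H,
\end{equation}
where $A_{<i}=\{a\in A:a<i\}$ and $A_{\leqslant i}$ is defined likewise. If $f$ is not positive, we also require $|H\setminus K|\leqslant1$. A barrier restricts to a barrier on any subset of $H$.

\begin{Lemma}\label{L1}
Let $\mathcal H$ be a finite nonempty family of functions $0<h\leqslant m$ of $Z_J$. Then there is a set $J'$ such that $(m,h)$ leads from $J$ to $J'$ for every $h\in\mathcal H$, or there is a barrier on $R\setminus J$ with this $m$ and with $h_i\in\mathcal H$ for all $i\notin K$.
\end{Lemma}

{\it Proof}. Write $\mathcal H=\{h^1,\ldots,h^t\}$, $K_c=K(m,h^c)$ and $K=\bigcap_cK_c$. If some $A\subset K$ has $I_m(A)>|A|$, a minimal such $A$ satisfies \eqref{ident}, and the first alternative holds. Assume there is no such $A$.

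For $i\notin K$ let $c(i)$ be the least $c$ with $i\notin K_c$, and set $h_i=h^{c(i)}$. Put the roles of $K$ first and order the others by decreasing $c(i)$. We prove \eqref{barrier} by induction on $|A|$. For $A\subset K$ it is our assumption.

For $A\not\subset K$ let $c$ be the least value of $c(i)$ on $A\setminus K$, and let $A'=A\cap K_c$. The roles in $A\setminus A'$ are exactly those with $c(i)=c$, and they come last in $A$. Therefore, with $I^{K_c}$ computed for $h^c$,
$$
\bar I(A)-\bar I(A')=I_{h^c}(A)-I_{h^c}(A')=I^{K_c}(A)-I_m(A').
$$
No role can be added to $K_c$. Using the failure of \eqref{screen} repeatedly to remove roles outside $K_c$, we find $T\subset A'$ with $I^{K_c}(A)-I_m(T)\leqslant|A\setminus T|-1$. Also \eqref{super} and $h_i\leqslant m$ give $\bar I(A')-\bar I(T)\leqslant I_m(A')-I_m(T)$. Thus $\bar I(A)\leqslant\bar I(T)+|A\setminus T|-1\leqslant|A|-1$.

It remains to meet the extra requirement for pure $f$ and $J=\varnothing$. If $I_h(R)\leqslant r-1$ for some $h\in\mathcal H$, then $K=R\setminus\{r\}$, $h_r=h$ and the natural order form a barrier. Otherwise all $K_c$ equal $R$, and the construction above has $K=R$. $\square$
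\vskip0.2cm

Let $[M]=\{1,\ldots,M\}$. A {\it partial column} is a map $u\colon D(u)\to\mathbb A$ with $D(u)\subset[M]$. Put $\mu(u)=\prod_{s\in D(u)}\mu(u(s))$, and write $x\supset u$ if the column $x\in\mathbb A^M$ extends $u$. A {\it tree} reads distinct entries of one column sequentially, so its nodes are partial columns. Some of its leaves are marked as accepting. A {\it $\beta$-noisy copy} of a column is obtained by resampling each entry from $\mu$, independently with probability $\beta$.

Reverse hypercontractivity shows that few columns have noisy copies which almost never fall into a given set of positive measure. We need these exceptional columns to be recognizable without reading larger sets of entries.

\begin{Lemma}\label{L2}
For $\alpha,\beta,\delta\in(0,1)$ there is $\vartheta=\vartheta(\alpha,\beta,\delta,\mu)>0$ with the following property. Let a tree accept a $\mu^M$-distributed column with probability at least $\delta$, and let $\varphi(x)$ be the probability that it accepts a $\beta$-noisy copy of $x$. Then there is a randomized tree which raises an alarm with probability at most $\alpha$ under $\mu^M$, and with probability at least $1/2$ on each $x$ with $\varphi(x)<\vartheta$. Each of its nodes has the same domain as a node of the original tree.
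\end{Lemma}

{\it Proof}. Let $Q$ be the law of the path under $\mu^M$ conditioned on acceptance. Let $q_u$ be the $Q$-law of the answer at node $u$, and $t_u=\|q_u-\mu\|_1^2$. By the chain rule and Pinsker's inequality, $\e_Q\sum t_u\leqslant2\log(1/\delta)$, the sum being taken along the path.

Given $x$, walk down the original tree as follows. At a node $u$ asking for entry $s$, read $x(s)$ and let $p_u=(1-\beta)\delta_{x(s)}+\beta\mu$ be the law of its noisy copy. Follow an answer drawn from
$$
\nu_u=\begin{cases}p_u+q_u-\mu,&\text{if }q_u\geqslant(1-\beta)\mu,\\ q_u,&\text{otherwise.}\end{cases}
$$
The walk stays in the support of $Q$, so it ends at an accepting leaf. Raise an alarm if $\sum t_u>\Lambda:=2\alpha^{-1}\log(1/\delta)$. When $x$ has law $\mu^M$ the path has law $Q$, so the alarm has probability at most $\alpha$.

Now fix $x$ and let $C=(\beta\mu_*)^{-3}$. We have $\chi^2(\nu_u\|p_u)\leqslant Ct_u$, because $p_u\geqslant\beta\mu_*$ and, in the second case, $t_u\geqslant(\beta\mu_*)^2$. So the product of $(\nu_u/p_u)^2e^{-Ct_u}$ along the path has mean at most $1$ when the answers are drawn from $p_u$. The Cauchy--Schwarz inequality gives $\p(\text{no alarm})^2\leqslant e^{C\Lambda}\varphi(x)$. Take $\vartheta=e^{-C\Lambda}/4$. $\square$
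\vskip0.2cm

Given strata $z_1,\ldots,z_M$, the {\it profile} of a set $D\subset[M]$ is
$$
g_D(z):=\frac{|\{s\in D:z_s=z\}|}{\p(Z_J=z)\log n}.
$$
Put $\Delta=(\log n)^{3/4}$. A matrix $x$ with rows $x(s)\in\mathbb A^A$ is {\it representative on $D$} if, for all $z$ and $a$,
$$
\Bigl|\,|\{s\in D:z_s=z,\ x(s)=a\}|-\p(V_A=a|Z_J=z)\,|\{s\in D:z_s=z\}|\,\Bigr|\leqslant\Delta.
$$

Fix a barrier on a nonempty $H\subset R\setminus J$ and numbers $\eta,\delta>0$. Assume $g_{[M]}\leqslant m-\eta$. Then $M=O(\log n)$, and there are $n^{O(1)}$ partial columns. Let $\U_i$ be the set of those with $g_{D(u)}\leqslant h_i-\eta$. Let $\xi$ be a random matrix with columns $\xi_i$, $i\in H$, and independent rows, row $s$ having $law(V_H|Z_J=z_s)$.

Consider also a matrix with $M$ rows, $n-|J|$ columns and independent entries of law $\mu$. An arbitrary deterministic sequential procedure opens some of its entries. Denote by $u_j$ the opened part of column $j$ when it stops.

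\begin{Lemma}\label{L3}
There are $\theta,\ve>0$ for which the following holds w.h.p. If, for each $i\in H\setminus K$, at least $\delta n$ of the $u_j$ belong to $\U_i$, then there is a measure $\rho$ on pairs $(k,x)$, where $k$ is an injection of $H$ into the columns and $x$ is a value of $\xi$, such that
\begin{enumerate}
\item[{\rm(i)}] $\rho(k,x)\leqslant n^{-|H|}\,\p(\xi=x)\prod_{i\in H}\ind\{x_i\supset u_{k_i}\}/\mu(u_{k_i})$;
\item[{\rm(ii)}] the total mass is at least $\theta$, and each $k$ has mass at most $n^{-\ve}$;
\item[{\rm(iii)}] for each $D\subset[M]$, the pairs with $x$ not representative on $D$ have mass $o(1)$.
\end{enumerate}
All the estimates are uniform in $z_1,\ldots,z_M$, in the procedure and in $D$.
\end{Lemma}

{\it Proof}. Set $S=H\setminus K$, $\ve=\eta/(3m)$ and $b_A=(1-\ve)(|A|-\ind\{A\not\subset K\})$. Then $b_{A\cup\{i\}}\leqslant b_A+1-\ve$. For $i\in S$ we have $b_{\{i\}}=0$, and \eqref{barrier} shows that $\xi_i$ has law $\mu^M$.

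\vskip0.1cm
{\it Step 1: truncated likelihoods.} If $f$ is positive, we realize $\xi_i$, $i\in S$, as $\beta$-noisy copies of columns $\tilde\xi_i$, with noise independent of $(\xi_K,\tilde\xi)$. This can be done row by row for small $\beta$. Indeed, the noise operator is invertible and close to the identity, so the preimage of a positive law is a positive law close to it. Each $\tilde\xi_i$ again has law $\mu^M$. Put $\zeta=(\xi,\tilde\xi)$, or $\zeta=\xi$ if $f$ is not positive.

The {\it discrepancy} on $D$ is the sum over $z,a$ of the absolute deviations of the counts $|\{s\in D:z_s=z,\zeta(s)=a\}|$ from their means. Call $D$ {\it typical} if its discrepancy is at most $\Delta$; then $\xi$ is representative on $D$. Let $G_D$ be the event that the discrepancy exceeds $\Delta/2$. By Azuma's inequality,
\begin{equation}\label{az}
\p(G_D)\leqslant\exp\bigl(-\Omega(\sqrt{\log n})\bigr).
\end{equation}
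This also holds when $D$ consists of the first $t$ rows visited by a tree reading a column of $\zeta$, since each new row is independent of those visited before.

For $A\subset H$, partial columns $v_i\in\U_i$ and an event $G$, define
$$
W_A(v_A;G):=\frac{\p\bigl(G;\ [M]\text{ is typical};\ \xi_i\supset v_i\text{ and }D(v_i)\text{ is typical for all }i\in A\bigr)}{\prod_{i\in A}\mu(v_i)}.
$$
Put $W_A=0$ if some $v_i\notin\U_i$, and omit $G$ if it is the sure event. We claim that, for large $n$,
\begin{equation}\label{W}
W_A\leqslant n^{b_A}.
\end{equation}
This is clear if $b_A=0$. Otherwise factor $\p(\xi_A=x)$ into the conditional probabilities of $x_i(s)$ given $x_{A_{<i}}(s)$. For a matrix $x$ contributing to the numerator, the factors with a given $i$ and $s\in D(v_i)$ have product
$$
\mu(v_i)\,n^{I_g(A_{\leqslant i})-I_g(A_{<i})+o(1)},\qquad g=g_{D(v_i)}\leqslant(1-3\ve)h_i.
$$
The product of the remaining factors sums to at most $1$ over the unspecified entries, as one sees by summing from the last role to the first. Thus $W_A\leqslant n^{(1-3\ve)\bar I(A)+o(1)}$, and \eqref{W} follows from \eqref{barrier}.

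By continuity, for small $\beta$ the bound \eqref{W} also holds when $i\in S$, $A\subset K\cup\{i\}$ and $\xi_i$ is replaced by $\tilde\xi_i$. Fix such a $\beta$. The next step applies to these versions of $W$ too.

\vskip0.1cm
{\it Step 2: upper bounds.} Choose at random disjoint sets $\Pi_i$, $i\in H$, of $n_0=\lfloor n/(2r)\rfloor$ columns each. After the procedure stops, open completely the columns in $\Pi_i$, $i\in K$, keeping the notation $u_j$. Let $\lambda_i$ be the empirical law of $(u_j)_{j\in\Pi_i}$, and $\lambda_B=\prod_{i\in B}\lambda_i$. We show that w.h.p.
\begin{equation}\label{upper}
\int W_{A\cup B}(v_A,\cdot\,;G)\,d\lambda_B\leqslant\Bigl(1+\frac1{\log n}\Bigr)W_A(v_A;G)+n^{b_A-\ve/2}\leqslant3n^{b_A}
\end{equation}
for all disjoint $A,B$, all $v_A$, and $G$ the sure event or any $G_D$.

We use the disjoint families device of Erd\H{o}s and Tetali \cite{ET}. Write the integral as $\sum_ja_j$, where $j\in\prod_{i\in B}\Pi_i$ and $a_j=n_0^{-|B|}W_{A\cup B}(v_A,(u_{j_i})_{i\in B};G)$. Let $t=\lceil\log^3n\rceil$, and let $\Sigma$ be the sum of $a_{j^1}\cdots a_{j^t}$ over sequences of pairwise disjoint tuples.

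Let $G'$ be the event in the numerator of $W_A(v_A;G)$, and put
$$
\Psi(x_B)=\p(G',\xi_B=x_B)\Big/\Bigl(\prod_{i\in A}\mu(v_i)\prod_{i\in B}\mu(x_i)\Bigr).
$$
Given the opened entries, the others are independent with law $\mu$. So $n_0^{|B|}a_j$ is at most the conditional mean of $\Psi$ at the complete columns $j$, and disjoint tuples are conditionally independent. The mean of $\Psi$ is $W_A(v_A;G)$, whence $\e\Sigma\leqslant W_A(v_A;G)^t$. By Markov's inequality, w.h.p.
$$
\Sigma^{1/t}\leqslant(1+1/\log n)W_A(v_A;G)
$$
for all $n^{O(1)}$ choices of $A$, $B\ne\varnothing$, $v_A$ and $G$.

Now use induction on $|B|$, the case $B=\varnothing$ being trivial. By the induction hypothesis, the tuples through one column of $\Pi_i$ have total weight at most $3n^{b_{A\cup\{i\}}}/n_0=O(n^{b_A-\ve})$. Choosing disjoint tuples one at a time gives $\Sigma^{1/t}\geqslant\sum_ja_j-O(tn^{b_A-\ve})$. This proves \eqref{upper}.

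Define a measure on the values of $\zeta$ by $\pi(G)=\int W_K(\cdot\,;G)\,d\lambda_K$. Its total mass has mean $1-o(1)$. Grouping pairs of tuples by the set $A$ on which they agree, we bound its variance by $\sum_{\varnothing\ne A\subset K}n_0^{-|A|}n^{b_A}=o(1)$. From now on we assume that \eqref{upper} holds and that $\pi$ has mass $1+o(1)$.

\vskip0.1cm
{\it Step 3: a lower bound for trees.} Put $\delta'=\delta/8$. A {\it test} for $i\in S$ is a tree with all nodes in $\U_i$ and acceptance probability at least $\delta'$ under $\mu^M$. Its measure $\tau_i$ gives mass $\mu(v)$ to each accepting leaf $v$. We show that, for some constant $\theta_0>0$ and simultaneously for all tests,
\begin{equation}\label{dense}
\int W_H\,d\lambda_K\prod_{i\in S}d\tau_i\geqslant\theta_0.
\end{equation}

Run any tree with nodes in $\U_i$ on $\xi_i$. By \eqref{upper} with $A=\{i\}$ and $B=K$, each node $v$ satisfies
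\begin{equation}\label{node}
\pi(G,\ \xi_i\supset v,\ D(v)\text{ is typical})\leqslant(1+o(1))\p(G,\ \xi_i\supset v)+\mu(v)n^{-\ve/2}.
\end{equation}
One row changes the discrepancy by at most $2$. So a path reaching an atypical domain first visits a node $v$ for which $D(v)$ is typical and $G_{D(v)}$ occurs. Sum \eqref{node} with $G=G_{D(v)}$ over the nodes of each depth, and use \eqref{az}. We find that the final domain is atypical on a set of $\pi$-mass $o(1)$. Summing \eqref{node} with the sure event now gives, for any set $\mathcal L$ of leaves,
\begin{equation}\label{leaf}
\pi(\text{the tree ends in }\mathcal L)\leqslant\sum_{v\in\mathcal L}\mu(v)+o(1).
\end{equation}
These estimates are uniform over trees and hold for $\tilde\xi_i$ as well.

The integral in \eqref{dense} is the $\pi$-mass of the event that every test accepts its $\xi_i$ with a typical final domain. Hence it suffices to bound $\pi(\text{all tests accept})$ from below. If $|S|\leqslant1$, apply \eqref{leaf} to the rejecting leaves.

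Otherwise $f$ is positive. Apply Lemma~\ref{L2} to each test, with $\alpha=1/(8r)$ and with $\delta'$ in place of $\delta$. Inequality \eqref{leaf} for the alarm tree, averaged over its randomization, gives $\pi(\varphi_i(\tilde\xi_i)<\vartheta)\leqslant2\alpha+o(1)$. Let $\Gamma$ be the event that $\varphi_i(\tilde\xi_i)\geqslant\vartheta$ for all $i\in S$ and that the submatrix $(\xi_K,\tilde\xi)$ has discrepancy at most $\Delta/2$ on $[M]$. Since $\pi(G_{[M]})=o(1)$ by \eqref{upper}, we have $\pi(\Gamma)\geqslant1/2$.

Condition, under $\p$, on a value of $(\xi_K,\tilde\xi)$ in $\Gamma$. Then all tests accept with probability at least $\vartheta^r$. Also $[M]$ is typical with probability $1-o(1)$, because the noise adds fluctuations of order $\sqrt M$ only. The density of $\pi$ with respect to $\p$ is a function of $\xi_K$ times the indicator that $[M]$ is typical. Therefore $\pi(\text{all tests accept})\geqslant(\vartheta^r-o(1))/2$, which proves \eqref{dense}.

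\vskip0.1cm
{\it Step 4: transference.} Under the hypothesis of the lemma we may assume $\lambda_i(\U_i)\geqslant4\delta'$ for $i\in S$, as the sets $\Pi_i$ are random. We replace $\tau_i$ by $\lambda_i$ in \eqref{dense}, one role at a time. Put $\theta_a=(\delta'/2)^a\theta_0$ and $n_1=\lceil n^{1-\ve/2}\rceil$. Call a measure {\it simple} if it is a sum of at most $n_1$ atoms of mass $1/n_1$.

For $i\in S$, $a\leqslant r$ and simple measures $\sigma_l$, $l\in H\setminus\{i\}$, consider the set
\begin{equation}\label{E}
\mathcal E=\Bigl\{v\in\U_i:\int W_H(v,\cdot)\prod_{l\ne i}d\sigma_l<\theta_a/2\Bigr\}.
\end{equation}
These sets form a nonrandom family of size $\exp(O(n_1\log n))$. Let $P_{\mathcal E}(v)$ be the largest $\mu^M$-probability with which a tree started at the node $v$ ends in $\mathcal E$. While the procedure runs, the sum of $P_{\mathcal E}$ over the current partial columns of $\Pi_i$ is a supermartingale. It has at most $nM$ steps, each of size at most $1$. By Azuma's inequality,
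\begin{equation}\label{val}
\lambda_i(\mathcal E)\leqslant P_{\mathcal E}(\varnothing)+\delta'
\end{equation}
fails with probability $\exp(-\Omega(n/\log n))$. So w.h.p. it holds for all sets \eqref{E}.

Suppose that $a$ roles have been replaced and that the integral is at least $\theta_a$ for all choices of the remaining tests. Let $i$ be the next role. Fix the other tests, and let $F(v)$ be the integral of $W_H(v,\cdot)$ over all roles except $i$. Distinct leaves give disjoint events, so $\int W_{A\cup\{l\}}\,d\tau_l\leqslant W_A$. Together with \eqref{upper}, this shows that for each $A\ni i$ and each $v_A$ the integral of $W_H(v_A,\cdot)$ over the roles outside $A$ is $O(n^{b_A})$.

Replace the measure of one role $l\ne i$ by a simple measure formed from $n_1$ independent draws, a draw being void with probability equal to the missing mass. For $l\notin A$, the integral just considered becomes an average of $n_1$ independent nonnegative terms of size $O(n^{b_A+1-\ve})$ and mean $O(n^{b_A})$. By Bernstein's inequality it changes by more than $n^{b_A-\ve/8}$ with probability $\exp(-\Omega(n^{\ve/4}))$. So some draw works for all $A$ and $v_A$, and the bounds $O(n^{b_A})$ persist. Treating every $l\ne i$ in turn, and recalling $b_{\{i\}}=0$, we obtain simple measures for which the integral in \eqref{E} is $F(v)+o(1)$ uniformly in $v$.

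Let $\mathcal E$ be the corresponding set. If $P_{\mathcal E}(\varnothing)\geqslant\delta'$, there is a test with all accepting leaves in $\mathcal E$; its nodes can be kept in $\U_i$, since a path leaving $\U_i$ never returns. This test has $\int F\,d\tau_i<\theta_a$, a contradiction. Hence \eqref{val} gives $\lambda_i(\U_i\setminus\mathcal E)\geqslant2\delta'$. On this set $F\geqslant\theta_a/4$, so $\int F\,d\lambda_i\geqslant\theta_{a+1}$. By induction, $\int W_H\,d\lambda_H\geqslant\theta_{|S|}$.

Finally, put $\rho'(k,x)=n^{-|H|}W_H((u_{k_i})_{i\in H};\xi=x)$ for $k\in\prod_i\Pi_i$. Put $\rho'=0$ for other $k$, and also if one of the events assumed above fails. When none fails, $\rho'$ satisfies (ii) by the last bound and \eqref{W}, and (iii) by \eqref{upper} with $A=\varnothing$, $G=G_D$. Let $\rho$ be the conditional mean of $\rho'$ given the outcome of the original procedure. Averaging over the additionally opened entries gives (i). W.h.p. the conditional probability of failure is at most $1/2$, so (ii) and (iii) persist. $\square$

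\section{The main result and discussion}

A {\it schedule} ending at $J_L$ consists of a number $m$, sets $\varnothing=J_0\subsetneq\ldots\subsetneq J_L$ and functions $0\leqslant h_1\leqslant\ldots\leqslant h_L\leqslant m$ of $(V,Y)$. We require that $h_l$ depend only on $Z_{J_{l-1}}$ and that $(m,h_l)$ lead from $J_{l-1}$ to $J_l$. Define
\begin{equation}\label{kappa}
\kappa(w):=\inf\bigl\{wm+\e h_L:\ \text{schedules ending at }R\bigr\}.
\end{equation}
Once the sets $J_l$, the order of additions and the sets $A$ in \eqref{screen} are chosen, all constraints are linear in $m,h_1,\ldots,h_L$. Thus $\kappa(w)$ is the least of the values of finitely many linear programs.

Call $J\subset R$ {\it essential} if $\p(Y=1|V_J)$ depends on each of its arguments. Call $f$ {\it regular} if, for every essential $J$, each injection $\sigma\colon J\to R$ with
$$
law\bigl((V_{\sigma(i)})_{i\in J},Y\bigr)=law(V_J,Y)
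$$
extends to a permutation of $R$ preserving $law(V,Y)$. Pure functions and symmetric functions are regular. So is Lebesgue-almost every $f$, since each $\sigma$ other than the identity imposes a nontrivial linear equation on $f$.

\begin{Th}\label{main}
Let $w>0$ and let $f$ be positive or pure.

{\rm(a)} If $c<\kappa(w)$, there is $\alpha>0$ such that, for all large $n$, every plan with budget $c\log n$ has error at least $\alpha$.

{\rm(b)} If $c>\kappa(w)$ and $f$ is regular, there are plans with budget $c\log n$ whose error tends to zero.
\end{Th}

{\it Proof}. We begin with (b). Take a schedule ending at $R$ with $wm+\e h_L<c$. Enroll $M=\lceil m\log n\rceil$ individuals, and attach to them independent marks $\omega_s$ uniform on $[0,1]$.

At stage $l$ the factors with roles in $J=J_{l-1}$ are known and have been measured on everybody. Complete the genotyping of
$$
D=\{s:\omega_s\leqslant h_l(Z_J^s)/m\}.
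$$
These sets increase with $l$. W.h.p. $g_D=h_l+o(1)$ and $g_{[M]\setminus D}=m-h_l+o(1)$.

Say that a tuple $(j_a)_{a\in A}$ of distinct unidentified factors {\it fits} on a set $D'$ if its matrix of values is representative on $D'$ and has there no row of zero probability given the stratum. The true tuple fits on $D$, $[M]\setminus D$ and $[M]$ w.h.p. Suppose that exactly the roles in $T\subset A$ are occupied by relevant factors, in any order. If the tuple fits on $D'$, and $g=g_{D'}$, its matrix $x$ satisfies
$$
\prod_{s\in D'}\frac{\p(V_{A\setminus T}=x_{A\setminus T}(s)\,|\,V_T=x_T(s),Z_J=z_s)}{\mu^{A\setminus T}(x_{A\setminus T}(s))}=n^{I_g(A)-I_g(T)+o(1)}.
$$
Given the relevant factors, responses and marks, this product has mean at most $1$ (set undefined terms to zero). So the tuple fits with conditional probability at most $n^{-I_g(A)+I_g(T)+o(1)}$.

We make a list of candidates for each role of $K(m,h_l)$, in the order of addition, and measure the listed factors on everybody. Let $i$ be added to $K$ by means of $A$. Consider the tuples indexed by $A$ whose members with roles in $A\cap K$ belong to the existing lists. List the factor in role $i$ if the tuple fits on $D$ and its part indexed by $A\cap K$ fits on $[M]\setminus D$. W.h.p. $k_i$ is listed. The conditional mean number of irrelevant factors listed is at most
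$$
\sum_{T\subset A\setminus\{i\}}n^{|A\setminus T|-I^K(A)+I^K(T)+o(1)}.
$$
By \eqref{screen}, all lists have size at most $n^{1-\ve}$ w.h.p., for some $\ve>0$. Measuring them costs $o(1)$.

Now let $A=J_l\setminus J$, and choose from the lists a tuple fitting on $[M]$. By \eqref{ident} and the same count, w.h.p. every such tuple consists of relevant factors $k_{\sigma(a)}$. By the law of large numbers, $\sigma$, extended by the identity on $J$, preserves $law(V_{J_l},Y)$. The set $J_l$ is essential, by \eqref{ident} with $|A\setminus T|=1$ at this and the earlier stages. Regularity allows us to extend $\sigma$ and rename $k\circ\sigma$ as $k$, without changing the law of the data. There are at most $r!$ renamings, so all the events used above hold w.h.p. for each of them.

After stage $L$ all relevant factors are found. W.h.p. the cost is $(wm+\e h_L+o(1))\log n$. We stop the plan if it is about to exceed the budget. This proves (b).

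\vskip0.2cm
Suppose that (a) fails. Average over a uniformly random $k$ and fix the randomization. Along a subsequence we get deterministic plans with budget $c\log n$ whose average error tends to zero. Call an event {\it non-negligible} if its probability stays away from zero along a further subsequence.

For $J\subset R$ let $\q_J$ be the following law. The indices $k_J$ are uniformly random, $(X_{k_J},Y)$ is distributed as $Z_J$, and the other factors are independent of it and of each other, with law $\mu$. Thus $\q_R$ is the true law. We run the same plan under each $\q_J$. At a given moment let $N$ be the number of enrolled individuals and $\bar N=N/\log n$. Let $D_j$ be the set of individuals on which factor $j$ has been measured, and $g_j$ its profile with respect to $Z_J$.

Fix a small $\eta>0$. Put $m^*=c/w+4\eta$, $\eta_l=2^{-l}\eta$ and $\mathcal G_l=\eta_l\mathbb N\cap(0,m^*]$. Put $\delta_l=2^{-l}\delta_0$, where $\delta_0$ is $\eta$ divided by the number of $\mathcal G_r$-valued functions of $(V,Y)$. By the law of large numbers we may assume $g_{[t]}=t/\log n+o(1)$ uniformly in $t\leqslant m^*\log n$.

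Call a moment {\it $l$-safe} if there is a barrier on $R\setminus J$, with $m$ and all $h_i$ valued in $\mathcal G_l$, such that
$$
\bar N\leqslant m-2\eta_l,\qquad|\{j:g_j\leqslant h_i-\eta_l\}|\geqslant\delta_ln\quad\text{for all }i\notin K.
$$
Call factor $j$ {\it $l$-paid} if $J=\varnothing$ or some schedule ending at $J$ satisfies
\begin{equation}\label{paid}
m\leqslant\bar N+(4+l)\eta,\qquad h_L\leqslant g_j+(4+l)\eta.
\end{equation}
A paid factor stays paid as time goes on. For $J\ne R$ and $l\leqslant|J|$ consider the statement
\begin{quote}
$\mathcal S(l,J)$: with non-negligible $\q_J$-probability there is an $l$-safe moment at which all but $2l\eta n$ factors are $l$-paid.
\end{quote}
The statement $\mathcal S(0,\varnothing)$ holds: take the initial moment, $K=R$ and $m=2\eta$. We show that $\mathcal S(l,J)$ implies $\mathcal S(l+1,J')$ for some $J\subsetneq J'\subsetneq R$. This cannot continue indefinitely, and the contradiction proves (a).

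Starting from the first moment described in $\mathcal S(l,J)$, let $t_*$ be the first moment which is not $l$-safe or at which the plan stops. One step changes $\bar N$ and the profiles by $O(1/\log n)$. Therefore, on a non-negligible event, one fixed barrier has the following properties at $t_*$. We have $N\leqslant M:=\lfloor(m-\eta_l)\log n\rfloor$ and $g_{[M]}\leqslant m-\eta_l/2$. For each $i\notin K$, at least $\delta_ln$ factors have $g_j\leqslant h_i-\eta_l/2$.

Condition on $k_J$ and on all the strata $Z_J^s$. These have the same law under $\q_J$ and under any $\q_{J'}$ with $J'\supsetneq J$. Stop the plan at $t_*$ or before it enrolls individual $M+1$, whichever comes first. Lemma~\ref{L3} applies, with parameters $\eta_l/2$ and $\delta_l/2$, to the barrier restricted to $H=J'\setminus J$. Let $o$ be an outcome of the stopped plan and $\rho_o$ its measure. Computing the probability of the opened entries under both conditional laws, we get from (i)
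\begin{equation}\label{change}
\q_{J'}(o,\ k_H=k,\ \text{the factors }k\text{ have values }x\text{ on }[M])\geqslant\q_J(o)\,\rho_o(k,x).
\end{equation}

Suppose that the plan stops at $t_*$ on a non-negligible part of our event. Take $J'=R$. The answer is correct for at most $r!$ injections $k$, so by (ii) the wrong ones have $\rho_o$-mass at least $\theta-r!n^{-\ve}$. Then \eqref{change} makes the error non-negligible, which is impossible. Thus we may assume that $t_*$ is not $l$-safe.

Round $g_j+\eta_l$ up to a $\mathcal G_l$-valued function $h^j$, and round $\bar N+3\eta_l$ up to $m'\in\mathcal G_l$. Then $h^j\leqslant m'$. Let $\mathcal H$ consist of the functions which equal $h^j$ for at least $\delta_ln$ factors. All but $\eta n$ factors have $h^j\in\mathcal H$.

A barrier made from $m'$ and $\mathcal H$ would make $t_*$ an $l$-safe moment. So the first alternative of Lemma~\ref{L1} holds. Apply that lemma repeatedly with the same $m'$ and $\mathcal H$. We obtain a chain from $J$ to some $J'\supsetneq J$ along which every $(m',h)$, $h\in\mathcal H$, leads. At its end either $J'=R$, or there is a barrier on $R\setminus J'$ made from $m'$ and $\mathcal H$. Passing to a non-negligible subevent, we fix $J'$.

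Let $j$ be $l$-paid and $h^j\in\mathcal H$. Prolong its schedule along this chain, using the function $\max(h_L,h^j)$ and the number $\max(m,m')$; if $J=\varnothing$, use $h^j$ and $m'$. By monotonicity this is a schedule ending at $J'$, and it still satisfies \eqref{paid}.

If $J'=R$, we use $\e g_j(Z_J)=|D_j|/\log n$ to get
$$
\kappa(w)\leqslant w\bar N+|D_j|/\log n+(1+w)(4+r)\eta
$$
for all but $(2r+1)\eta n$ factors. The average of $w\bar N+|D_j|/\log n$ over all $j$ is at most $c$. For small $\eta$ this contradicts $c<\kappa(w)$.

Hence $J'\ne R$. By (iii) and Markov's inequality, outside a set of $\rho_o$-mass $o(1)$ the matrix $x$ is representative on $D_j$ for all but $\delta_ln/2$ factors $j$. For these factors the profile with respect to $Z_{J'}$ equals $g_j+o(1)$. So the barrier on $R\setminus J'$ makes $t_*$ an $(l+1)$-safe moment for $J'$. Moreover, all but $(2l\eta+\eta+\delta_l/2)n\leqslant2(l+1)\eta n$ factors are $(l+1)$-paid. By (ii) and \eqref{change} this has non-negligible $\q_{J'}$-probability, which is $\mathcal S(l+1,J')$. $\square$
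\vskip0.2cm

{\bf Remark 1}. Part (a) applies in particular to methods which do not know $f$, such as MDR-EFE. It also covers plans exceeding their budget with probability $o(1)$, since they can be stopped. Regularity is used only to recognize the strata of later stages, so schedules with $L=1$ can be carried out without it. We leave open the exact constant for irregular $f$, and for nonpure $f$ taking the value $0$ or $1$.
\vskip0.2cm

{\bf Remark 2}. Let $m_0=\max_{T\subsetneq R}|R\setminus T|/I(V_{R\setminus T};Y|V_T)$. This is the classical constant for complete i.i.d. observations \cite{Mal}, \cite{AAS}, \cite{SC}, and it corresponds to the budget $(w+1)m_0\log n$. For $r\geqslant2$, any $m>m_0$ and $h=(1-1/r)m$ satisfy \eqref{screen} and \eqref{ident} with $A=R$. Hence $\kappa(w)\leqslant(w+1-1/r)m_0$, and complete i.i.d. sampling is never optimal.
\vskip0.2cm

{\bf Example}. Stratification by an identified factor can save an arbitrarily large factor. Let $\mathbb A=\{0,1,2\}$, $\mu=(\frac12-t,\frac12,t)$ with $0<t<\frac12$, and
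$$
f(v)=\tfrac12+\ind\{v_1=2\}\bigl(\tfrac18+\tfrac14(-1)^{v_2+v_3}\bigr).
$$
The nonempty essential sets are $\{1\}$, $\{2,3\}$ and $R$, and $f$ is positive and regular. For large $m$, any constant $h_1>0$ leads to $J_1=\{1\}$. In the stratum $V_1=2$, $Y=-1$, the sum $V_2+V_3$ is even with probability $1/6$, so $d_z(\{2,3\})>0.24$. Concentrating $h_2-h_1$ on this stratum gives $\lim_{w\to0}\kappa(w)<4.2$ for every $t$.

Now consider a schedule with $L=1$, which stratifies by the response only. When the first of the roles $2,3$ is added, \eqref{screen} with $T=A\setminus\{2,3\}$ and \eqref{super} force $I_h(R)-I_h(\{1\})>1$. But $d_y(R)-d_y(\{1\})\leqslant\p(V_1=2|Y=y)\log2<t$. Hence $\e h>1/t$. $\square$
\vskip0.2cm

The theorem also shows when cheap responses make the whole study cheap. The condition below is the merged-staircase property, which arose in \cite{ABM} for a different learning problem.

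\begin{Cor}
One has $\kappa(w)\to0$ as $w\to0$ if and only if the roles can be numbered so that $I(V_i;Y|V_1,\ldots,V_{i-1})>0$ for all $i$. Otherwise $\kappa(w)\geqslant1/(r\log(1/\mu_*))$ for all $w$.
\end{Cor}

{\it Proof}. Given such a numbering, take $J_l=\{1,\ldots,l\}$, a large $m$ and arbitrarily small constant $h_l$. Then $\kappa(w)\leqslant wm$.

Otherwise let $J^*\ne R$ be a maximal set which can be so numbered. Each $V_i$ with $i\notin J^*$ is independent of $Z_{J^*}$. In a schedule ending at $R$, consider the first addition of a role $i\notin J^*$; at this point $J\cup K\subset J^*$. For $T=A\cap J^*$, condition \eqref{screen} reads $I_h(A)-I_h(T)>|A\setminus T|-1$. The left-hand side vanishes if $A\setminus T=\{i\}$. Hence $I_h(A)>1$, while $d_z(A)\leqslant r\log(1/\mu_*)$. $\square$

\section{Pure interactions and the XOR-model}

Put $p_y=\p(Y=y)$, $p=p_1$, $d_y=d_y(R)$ and $I=I(V;Y)=p_1d_1+p_{-1}d_{-1}$.

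\begin{Cor}\label{pure}
For a pure interaction the critical budget is $\kappa(w)\log n$, where
$$
\kappa(w)=\min\bigl\{wm+a_1+a_{-1}:\ 0\leqslant a_y\leqslant mp_y,\ \ a_1d_1+a_{-1}d_{-1}\geqslant r-1,\ \ mI\geqslant r\bigr\}.
$$
In particular, if $d_1\geqslant d_{-1}$ and $pd_1\geqslant(1-1/r)I$, then
\begin{equation}\label{xor}
\kappa(w)=\frac{wr}{I}+\frac{r-1}{d_1}.
\end{equation}
\end{Cor}

{\it Proof}. All proper subsets of $R$ carry zero information, so a schedule goes from $\varnothing$ to $R$ in one stage. Condition \eqref{ident} becomes $mI>r$. A first role can be added if and only if $I_h(R)>r-1$, and then every role can. Set $a_y=p_yh(y)$. Scaling by a factor close to $1$ shows that nonstrict inequalities give the same infimum.

If $d_1\geqslant d_{-1}$, the constraints imply $m\geqslant r/I$ and $a_1+a_{-1}\geqslant(r-1)/d_1$. Under the last assumption both bounds are attained with $a_{-1}=0$. $\square$
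\vskip0.2cm

Consider the XOR-model of \cite{BK} with all minor allele frequencies equal to $1/2$. Here $\mathbb A=\{0,1,2\}$, $\mu=(\frac14,\frac12,\frac14)$ and $f(v)=\gamma\,\ind\{v_1+\ldots+v_r\text{ is odd}\}$, where $0<\gamma<1$. The parities of the factors are independent and uniform, so $f$ is pure. We have $p=\gamma/2$, $d_1=\log2$ and
$$
d_{-1}=\frac{1-\gamma}{2-\gamma}\log\frac{2-2\gamma}{2-\gamma}+\frac1{2-\gamma}\log\frac2{2-\gamma}=\frac{\gamma^2}{8}+O(\gamma^3).
$$
Thus \eqref{xor} holds for small $\gamma$. For $r\geqslant2$ an optimal plan enrolls about $(r/I)\log n$ individuals and completely genotypes about $(r-1)\log_2n$ cases. On the other cases, and on all controls, it measures only a short list of factors. As in the case-only designs of \cite{PWT}, it is the independence of the factors that makes cases informative by themselves.

\section{Numerical comparison}

The plans of \cite{BK} completely genotype $N$ individuals, a share $a$ of whom are cases. The balanced plan has $a=1/2$, and the i.i.d. plan has $a=p$ on average. The divergence of such a sample from one with no relevant factors is $N(ad_1+(1-a)d_{-1})$. By Fano's inequality it must be at least $(r-o(1))\log n$ for the error to vanish. Collecting the sample takes $(1+o(1))N\max\{a/p,(1-a)/(1-p)\}$ responses w.h.p. So, with any decision rule, the budget must be at least $(c_a-o(1))\log n$, where
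$$
c_a=\frac{r\bigl(1+w\max\{a/p,\,(1-a)/(1-p)\}\bigr)}{ad_1+(1-a)d_{-1}}.
$$
Table~1 evaluates these constants for the values $r=3$, $w=0.1$ and $\gamma$ used in \cite{BK}. Formula \eqref{xor} applies in all three cases.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$\gamma$ & i.i.d. plan, $c_p$ & balanced plan, $c_{1/2}$ & optimal plan, $\kappa(w)$\\
\hline\hline
0.05 & 187.0 & 26.0 & 19.9\\
0.1 & 91.7 & 17.3 & 11.2\\
0.2 & 44.1 & 12.9 & 6.9\\
\hline
\end{tabular}
\caption{Necessary budgets in units of $\log n$, as $n\to\infty$.}
\end{table}

The first two columns agree with the advantage of stratification observed in \cite{BK}. The balanced plan is nevertheless not optimal: as $w\to0$ the ratio $c_{1/2}/\kappa(w)$ tends to $3d_1/(d_1+d_{-1})$, which is close to $3$. By Theorem~\ref{main}, no plan improves on the last column.

\end{document}
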